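\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Can Message Passing Slow Down Learning?\\ A Tight Quasi-Polynomial Lower Bound for Smooth Mean-Aggregation GNNs in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are often expected to train faster than multi-layer perceptrons (MLPs) whenever the target is permutation invariant. We show that the opposite can hold by a superpolynomial factor, on a target that the GNN does eventually learn. The target is the centered mutual information of an $n\times n$ Rayleigh MIMO channel, and the networks are trained by gradient flow in the neural tangent kernel regime with a smooth activation such as tanh, GELU or sine. A two-layer MLP reaches any fixed test error with polynomial time and data. Every fixed-depth GNN with mean aggregation stays at or above an explicit error floor for time $n^{\Omega(\log n/\log\log n)}$, however much data it has. At $20$~dB the floor is about $52\%$ of the variance of the target. Both the floor and the order of the exponent are tight: given enough data, a two-round GNN with sine activations reaches the floor in polynomial time and any fixed error in time $n^{O(\log n/\log\log n)}$.
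\end{abstract}

\begin{IEEEkeywords}
Communication complexity, graph neural networks, MIMO, neural tangent kernel, training time.
\end{IEEEkeywords}

\section{Introduction}
Relabeling the users or antennas of a wireless system does not change its performance, and message passing GNNs have this symmetry built in. Shen, Zhang and Letaief \cite{shen} studied its effect on training in the neural tangent kernel (NTK) regime \cite{jacot}. For power sums $\sum_i(\bm\beta^T\bm x_i)^p$ on $n$ nodes, they compared upper bounds for the two architectures and reported that GNNs converge $O(n\log n)$ times faster than MLPs. They attributed the gain to the permutation invariance of the target, and their no-free-lunch caveat concerns non-invariant targets. Benefits of symmetry have also been established for generalization in wireless networks \cite{shen2}, for invariant kernels \cite{mei,bietti,tahmasebi}, and recently for feature learning \cite{waber}. How far does the convergence advantage extend? In particular, is a GNN at least comparable to an MLP on every invariant target that it can learn?

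The known limitations of GNNs do not settle this. GNNs cannot count cycles on worst-case graphs \cite{chen}, but this obstruction disappears on data whose nodes can be told apart \cite{pellizzoni}, as is typical with continuous fading. Lower bounds from communication complexity \cite{loukas,loukas2} require limited width, whereas the NTK describes infinite width. Statistical query lower bounds for learning GNNs \cite{kiani} apply to all learners in that model, so they do not favor MLPs. Finally, the output of a GNN with averaging aggregation converges to a constant on large random graphs \cite{adamday}. This does not exclude fast learning either, since polynomially long training can amplify polynomially small fluctuations.

We answer the question negatively, using the mutual information of an $n\times n$ Rayleigh channel. For smooth activations in the NTK regime, an MLP learns it in polynomial time, while every fixed-depth GNN with mean aggregation needs time $n^{\Omega(\log n/\log\log n)}$. A GNN with sine activations matches this bound. We know of no earlier superpolynomial separation in training time that favors MLPs on an invariant target that the GNN is able to learn.

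The lower bound has two ingredients. First, nodes that broadcast $o(n^2)$ bits in total can asymptotically predict the mutual information no better than the total channel energy does (Theorem~\ref{thm:comm}). Second, up to a superpolynomially small error, the states of a smooth GNN of any width lie in a subspace of dimension $\sqrt n$, so the GNN can be simulated with that few bits (Theorem~\ref{thm:norm}).

\section{Preliminaries}
We write $\ell=\ln n$ and $r=\ell/\ln\ell$, and take $n$ large. The symbol $\|\cdot\|$ denotes a Hilbert or operator norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable. Implied constants may depend on the SNR, the activation, the depth and the desired accuracy.

\subsection{The Learning Task}
Let $\bH=(h_{ij})\in\mathbb C^{n\times n}$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, and fix an SNR $\rho>0$. The label is
\[
y=\mathcal I-\E\,\mathcal I,\qquad \mathcal I=\ln\det\Big(\bm I+\frac\rho n\bH\bH^\herm\Big).
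\]
It is invariant under permutations of the rows and of the columns. The mean of $\mathcal I$ is a constant, so what has to be learned is the fluctuation $y$, which determines outage. Put
\[
q=\frac{\sqrt{1+4\rho}-1}{\sqrt{1+4\rho}+1},\qquad \Err_\star=-\ln(1-q^2)-q^2>0,
\]
and note that $\rho(1-q)^2=q$. By \cite[Theorems 1 and 2]{hachem}, $y$ converges in law to $\mathcal N(0,-\ln(1-q^2))$. Since $\mathcal I$ is $\sqrt\rho$-Lipschitz in the Frobenius norm, Gaussian concentration bounds all moments of $y$. Hence
\begin{equation}\label{eq:var}
\E y^2\to-\ln(1-q^2)=\sum_{p\ge1}\frac{q^{2p}}p,\qquad \E y^4=O(1).
\end{equation}

\subsection{Message Passing with Mean Aggregation}
The graph is complete, with self-loops and edge features $e_{ij}=(h_{ij},h_{ji})\in\mathbb R^4$. The initial states are either $x_i^{(0)}=h_{ii}$ or $x_i^{(0)}=0$. For $k=1,\dots,L$, with $L$ fixed,
\begin{equation}\label{eq:gnn}
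\begin{aligned}
a_i^{(k)}&=\frac1n\sum_{j=1}^n\phi^{(k)}\big(x_j^{(k-1)},e_{ij}\big),\\
x_i^{(k)}&=\alpha^{(k)}\big(x_i^{(k-1)},a_i^{(k)}\big).
\end{aligned}
\end{equation}
The readout forms $a^{(L+1)}=\frac1n\sum_jx_j^{(L)}$ and $\Psi=\alpha^{(L+1)}(a^{(L+1)})$, and the prediction is $\langle\theta,\Psi\rangle$. All vectors lie in separable real Hilbert spaces, whose dimension may be infinite.

For $\Gamma\ge\ell$, call a map $F$ \emph{$\Gamma$-smooth} if, for a constant $B$ independent of $n$, its Fr\'echet derivatives satisfy
\[
\|\mathrm D^dF(v)\|\le\big[\Gamma(d+1)(1+\|v\|)\big]^{B(d+1)}\quad\text{for all } d\ge0.
\]
Composition preserves this property, with a larger $B$. Indeed, if $Q$ denotes the bracket, Fa\`a di Bruno's formula has at most $Q^d$ terms, each of norm at most $Q^{B(B+2)(d+1)}Q^{2Bd}$.

We call an activation $\sigma$ \emph{smooth} if it is not affine and, for some $B$, $\sup|\sigma^{(d)}|\le(Bd)^{Bd}$ for all $d\ge1$. By Cauchy's estimates, the bound holds whenever $\sigma'$ is bounded and holomorphic in a strip around $\mathbb R$. Examples are tanh, sigmoid, softplus, SiLU, GELU, erf and sine.

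\section{Main Results}
We first describe training at infinite width and then state the separation.

\subsection{Training in the NTK Regime}
We use the standard NTK recursion \cite{jacot,du}, written in terms of features. A hidden vector is represented by a pair $(\xi,\tau)$ of forward and tangent features, and raw inputs have $\tau=0$. Let $g$ be the centered Gaussian process with $\E g(\xi)g(\xi')=\langle\xi,\xi'\rangle$, and let $b\sim\mathcal N(0,1)$ be independent of $g$. With $S(\xi)=\sigma(g(\xi)+b)\in L^2(g,b)$, a dense layer acts by
\begin{equation}\label{eq:layer}
(\xi,\tau)\mapsto\big(S(\xi),\ \sigma'(g(\xi)+b)\otimes(1,\xi,\tau)\big).
\end{equation}
Concatenation and averaging act on both components. The affine output layer gives $\Psi=(1,\xi,\tau)$, and the NTK is $\langle\Psi(\bH),\Psi(\bH')\rangle$.

The \emph{two-layer MLP} applies one dense layer and the output layer to $\bH/n$, viewed in $\mathbb R^{2n^2}$. In a \emph{GNN in the NTK regime}, each $\phi^{(k)}$ and $\alpha^{(k)}$ consists of a fixed number of dense layers, and $\alpha^{(L+1)}$ ends with the output layer. The \emph{sine GNN} is the case $\sigma=\sin$, $L=2$, $x_i^{(0)}=0$, with one dense layer per map.

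For $j\in\{0,1\}$ and $d\ge1$, the $d$-th derivative of $\xi\mapsto\sigma^{(j)}(g(\xi)+b)$ in unit directions $v_1,\dots,v_d$ is $\sigma^{(j+d)}(g(\xi)+b)\prod_ig(v_i)$. By H\"older's inequality its norm is at most $(2d)^{d/2}\sup|\sigma^{(j+d)}|$. Thus \eqref{eq:layer} is $\ell$-smooth for every smooth activation. It also has linear growth, so $\E\|\Psi\|^4=O(1)$ for all these networks.

The test error is $\Err(\theta)=\E(\langle\theta,\Psi\rangle-y)^2$, and the training error $\hat\Err(\theta)$ is the corresponding average over $m$ i.i.d.\ samples. Training is the gradient flow $\dot\theta_t=-\frac12\nabla\hat\Err(\theta_t)$ from $\theta_0=0$. Summing the loss over the samples, as in \cite{shen}, divides all times by $m$. The following standard estimates relate time to norm.

\begin{lemma}\label{lem:flow}
We have $\|\theta_t\|^2\le t\hat\Err(0)$. For $t\ge1$ and any fixed $\theta$,
\[
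\sqrt{\E\,\Err(\theta_t)}\le\sqrt{\Err(\theta)+\|\theta\|^2/t}+O\big(\sqrt{t^3/m}\big).
\]
\end{lemma}
\begin{proof}
First, $\|\theta_t\|^2\le t\int_0^t\|\dot\theta_s\|^2ds\le t\hat\Err(0)$. Let $\bar\theta_t$ be the flow with $\Err$ in place of $\hat\Err$. In the same way $\|\bar\theta_s\|^2=O(t)$ for $s\le t$, and convexity gives $\Err(\bar\theta_t)\le\Err(\theta)+\|\theta\|^2/t$. The Hessian of $\hat\Err$ is constant and positive semidefinite, so
\[
\|\theta_t-\bar\theta_t\|\le\int_0^t\|\nabla\hat\Err(\bar\theta_s)-\nabla\Err(\bar\theta_s)\|\,ds .
\]
The integrand has second moment $O(t/m)$, because $y$ and $\Psi$ have bounded fourth moments. Finally, $\sqrt\Err$ is $O(1)$-Lipschitz.
\end{proof}

\subsection{Overview of the Separation}
\begin{theorem}\label{thm:main}
Fix $\rho>0$, $\epsilon>0$ and a smooth activation.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that the two-layer MLP has $\E\,\Err(\theta_t)\le\epsilon+o(1)$ whenever $t\ge n^C$ and $m\ge nt^3$.
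\item[(b)] For every GNN \eqref{eq:gnn} in the NTK regime there is $c>0$ such that, for any $m$, with probability $1-o(1)$,
\[
\Err(\theta_t)\ge\Err_\star-o(1)\quad\text{for all }t\le n^{c\ln n/\ln\ln n}.
\]
If $n\le m\le n^{(\ln n)/2}$, the same holds for $\hat\Err(\theta_t)$.
\item[(c)] For the sine GNN there is a constant $C$ such that, when $m\ge nt^3$, we have $\E\,\Err(\theta_t)\le\Err_\star+o(1)$ if $t\ge n^C$, and $\E\,\Err(\theta_t)\le\epsilon+o(1)$ if $t\ge n^{C\ln n/\ln\ln n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (c) follow from Lemma~\ref{lem:flow} with the vectors $\theta$ of Theorems~\ref{thm:mlp} and~\ref{thm:sine}. For (b), Markov's inequality gives $\hat\Err(0)\le n$ with probability $1-O(1/n)$. Then $\|\theta_t\|^2\le nt$ for all $t$, and Theorem~\ref{thm:norm} applies with $\Gamma=\ell$.
\end{proof}

At $\rho=100$ the limiting variance is about $1.71$ and $\Err_\star\approx0.89$. The fraction of the variance left unexplained tends to one as $\rho\to\infty$. The theorem does not contradict the bounds for power sums in \cite{shen}. It shows that their advantage does not extend to all invariant targets that GNNs can learn, even if an arbitrary polynomial factor is conceded.

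\section{Detailed Analysis}
We expand the label in cycles, and then study how fast each architecture can fit them.

\subsection{Cycle Expansion}
Let $C_1=\frac1n\sum_{i,j}(|h_{ij}|^2-1)$ be the centered channel energy. For $p\ge2$, let
\[
C_p=n^{-p}\sum h_{i_1j_1}\bar h_{i_2j_1}h_{i_2j_2}\bar h_{i_3j_2}\cdots h_{i_pj_p}\bar h_{i_1j_p},
\]
where the sum is over $2p$ distinct indices. Reversing the cycle shows that $C_p$ is real. Distinct monomials are orthonormal and each occurs $p$ times. So the $C_p$ are orthogonal and $\E C_p^2\to p$. Cycle expansions of spectral statistics are classical (see, e.g., \cite{anderson}), and we derive the one we need.

\begin{lemma}\label{lem:cycle}
For every fixed $P\ge1$,
\[
\Big\|y-\sum_{p\le P}\frac{(-1)^{p-1}q^p}{p}C_p\Big\|_2^2\to\sum_{p>P}\frac{q^{2p}}p .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:var}, it suffices to prove $\E[yC_p]\to(-1)^{p-1}q^p$. With $\gamma=\sqrt{\rho/n}$, we have $\mathcal I=\ln\det\bm M$ for
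\[
\bm M=\begin{pmatrix}\bm I&\gamma\bH\\-\gamma\bH^\herm&\bm I\end{pmatrix}.
\]
As $\bm M-\bm I$ is skew-Hermitian, $\bm R=\bm M^{-1}$ has norm at most $1$. Exchangeability of rows and of columns then gives $\E|R_{uv}|^2\le1/(n-1)$ for $u\ne v$. Each $R_{uu}$ is $O(n^{-1/2})$-Lipschitz in $\bH$, and its mean tends to $1-q$ by the Marchenko--Pastur law. Thus $R_{uu}\to1-q$ in probability.

Fix a summand of $C_p$, without the factor $n^{-p}$. By Gaussian integration by parts, its covariance with $\mathcal I$ is the expectation of a derivative of $\mathcal I$ of order $2p$, with $\partial_{\bar h}$ for each factor $h$ and $\partial_h$ for each factor $\bar h$. The corresponding derivatives of $\bm M$ are elementary matrices $\bm E_1,\dots,\bm E_{2p}$, half of them multiplied by $\gamma$ and half by $-\gamma$. Their positions form one directed cycle. The derivative of $\mathcal I$ equals
\[
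-(-\gamma^2)^p\sum_\pi\trace\big(\bm R\bm E_{\pi(1)}\cdots\bm R\bm E_{\pi(2p)}\big),
\]
where $\pi$ runs over cyclic orders. Each trace is a product of $2p$ entries of $\bm R$, and exactly one order uses only diagonal entries. The expectation is therefore $(-1)^{p-1}\gamma^{2p}((1-q)^{2p}+o(1))$. Summing over the $(1-o(1))n^{2p}$ summands and using $\rho(1-q)^2=q$ proves the claim.
\end{proof}

\subsection{Convergence of MLPs}
\begin{theorem}\label{thm:mlp} (Polynomial norm suffices for MLPs)
For the two-layer MLP with a smooth activation and any $\epsilon>0$, there is $\theta$ with $\|\theta\|\le n^{O(1)}$ and $\Err(\theta)\le\epsilon+o(1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cycle}, it suffices to approximate each fixed $C_p$ within $o(1)$ in $L^2$. Let $x\in\mathbb R^{2n^2}$ be the input, so that $\|x\|^2=1+C_1/n$ and $g(x)=\langle w,x\rangle$ with $w$ standard Gaussian. For an independent $Z\sim\mathcal N(0,1)$, put $\beta_p(b)=\E_Z\sigma^{(2p)}(Z+b)$. This function is not identically zero, because $\sigma$ is not a polynomial and Gaussian convolution is injective on bounded functions. Define
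\[
\chi_{p,d}(s)=\E\big[\beta_p(b)\,\sigma^{(d)}(\sqrt sZ+b)\big].
\]
Then $\chi_{p,2p}(1)=\E\beta_p^2>0$. The heat equation gives $\chi_{p,d}'=\frac12\chi_{p,d+2}$, so every derivative of $\chi_{p,d}$ is bounded.

For $p\ge2$, write $C_p=Q_p(x)$, where $Q_p$ is multilinear and homogeneous of degree $2p$. Integration by parts in $w$ gives
\[
\E_{w,b}\big[Q_p(w)\beta_p(b)S(x)\big]=C_p\,\chi_{p,2p}(\|x\|^2).
\]
After division by $\chi_{p,2p}(1)$, this is $C_p+O(|C_pC_1|/n)$. The coefficient $Q_p(w)\beta_p(b)$ has norm $O(n^{2p})$. For $p=1$, the function
\[
n\,\frac{\chi_{1,0}(\|x\|^2)-\chi_{1,0}(1)}{\chi_{1,0}'(1)}=C_1+O(C_1^2/n)
\]
is a linear functional of $(1,S(x))$ of norm $O(n)$. Both errors are $O(1/n)$ in $L^2$ by Gaussian hypercontractivity.
\end{proof}

\subsection{Estimating Cycles with Few Bits}
In a \emph{broadcast protocol}, node $i$ knows row $i$ and column $i$ of $\bH$. In each round, every node publishes a prescribed number of bits, computed deterministically from its knowledge and the earlier messages. Let $T$ be the transcript and $|T|$ its length. Average-case lower bounds for other problems in this model appear in \cite{grossman}.

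\begin{theorem}\label{thm:comm} (Error floor for broadcast protocols)
For each fixed $p\ge2$, $\|\E[C_p\mid T]\|_2^2=O(|T|/n^2)$. If $|T|=o(n^2)$, then every function $f$ of the transcript has $\E(y-f(T))^2\ge\Err_\star-o(1)$.
\end{theorem}

We need a two-party inequality. It is in essence the Fisher information bound of Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar}, and we include a proof for completeness.

\begin{lemma}\label{lem:two}
Let $X,Y$ be independent standard Gaussian vectors. Let $T$ be a function of $(X,Y)$ with at most $2^{|T|}$ values, such that $X$ and $Y$ are independent given $T$. Then, for every real matrix $\bm A$,
\[
\|\E[X^\top\bm AY\mid T]\|_2^2\le(2\ln2)\,|T|\,\|\bm A\|^2 .
\]
\end{lemma}
\begin{proof}
Pad both vectors to a common dimension $N$. Every contraction is a convex combination of orthogonal matrices, so by convexity and a rotation of $Y$ we may take $\bm A=\bm I$. Let $\Sigma_X,\Sigma_Y$ be the covariances given $T$. Conditional independence and $\lambda\ge1+\ln\lambda$ yield
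\[
\Var(X^\top Y\mid T)\ge\trace(\Sigma_X\Sigma_Y)\ge N+\ln\det(\Sigma_X\Sigma_Y).
\]
Conditioning on $T$ lowers the differential entropy of $(X,Y)$ by at most $|T|\ln2$. Since Gaussians maximize entropy for a given covariance, $\E\ln\det(\Sigma_X\Sigma_Y)\ge-2|T|\ln2$. Now use $\Var(X^\top Y)=N$ and the law of total variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
As in color coding \cite{alon}, give the nodes independent uniform colors in $\{1,\dots,2p\}$. Let $\bH_{u,v}$ be the block with rows of color $u$ and columns of color $v$. Then $(2p)^{-2p}C_p$ is the average over colorings of
\[
C'=n^{-p}\operatorname{Re}\trace\big(\bH_{1,2}\bH_{3,2}^\herm\bH_{3,4}\cdots\bH_{1,2p}^\herm\big).
\]
Fix a coloring. Put $X=\sqrt2\bH_{1,2}$ and $Y=\sqrt2\bH_{3,4}$, viewed as real vectors, and let $Z$ collect all other entries of $\bH$. No node sees entries of both $X$ and $Y$. Given $Z$, the pairs $(X,Y)$ that produce a given transcript therefore form a product set. Also, $C'$ is a bilinear form in $(X,Y)$ whose norm is at most $n^{-p}$ times the product of the norms of the other $2p-2$ blocks. Lemma~\ref{lem:two} gives
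\begin{align*}
\|\E[C'\mid T]\|_2^2&\le\|\E[C'\mid T,Z]\|_2^2\\
&\le2|T|\,n^{-2p}\,\E\|\bH\|^{4p-4}=O(|T|/n^2).
\end{align*}
The triangle inequality over colorings proves the first claim.

If $|T|=o(n^2)$, Lemma~\ref{lem:cycle} now gives, for every $P$,
\[
\limsup_n\|\E[y\mid T]\|_2\le q+\Big(\sum_{p>P}q^{2p}/p\Big)^{1/2}.
\]
Let $P\to\infty$, and use $\E(y-f(T))^2\ge\E y^2-\|\E[y\mid T]\|_2^2$.
\end{proof}

\subsection{Convergence of GNNs}
\begin{theorem}\label{thm:norm} (Smooth GNNs need superpolynomial norm)
Let $\ell\le\Gamma\le n^{o(1)}$, and fix a GNN \eqref{eq:gnn} of any width whose maps are all $\Gamma$-smooth. There is $c>0$, depending only on $L$ and $B$, such that
\[
\|\theta\|\le\exp(c\,\ell^2/\ln\Gamma)\ \Longrightarrow\ \Err(\theta)\ge\Err_\star-o(1).
\]
If $n\le m\le n^{\ell/2}$, then with probability $1-o(1)$ all these $\theta$ also satisfy $\hat\Err(\theta)\ge\Err_\star-o(1)$.
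\end{theorem}

The main step is a dimension bound that does not involve the width. It is in the spirit of the stability of Kolmogorov widths under holomorphic maps \cite{cohen}. Set $a_i^{(L+1)}=a^{(L+1)}$ for all $i$.

\begin{lemma}\label{lem:dim}
In the setting of Theorem~\ref{thm:norm}, there are a constant $\kappa\ge1$, deterministic vectors $\bar a^{(k)}$ and an event $G$ with $\mathbb P(G^c)\le e^{-\ell^2}$ on which the following hold for all $i,j,k$.
\begin{enumerate}
\item[(i)] $|h_{ij}|\le\ell^2$, $\|\bH\|\le3\sqrt n$ and $\|a_i^{(k)}-\bar a^{(k)}\|\le\Gamma^\kappa/\sqrt n$.
\item[(ii)] For every integer $1\le s\le\ell$, each of $a_i^{(k)}$, $x_i^{(k)}$ and $\Psi$ is within $(\Gamma^\kappa/\sqrt n)^s$ of a subspace of dimension at most $\Gamma^{\kappa s}$ that depends on neither $\bH$ nor $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_{ij}=(h_{jj},e_{ij})\in\mathbb R^6$ and $A_j^{(k)}=(a_j^{(1)},\dots,a_j^{(k)})$. By closure under composition,
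\[
a_i^{(k)}=\frac1n\sum_jF_k\big(w_{ij},A_j^{(k-1)}\big),\qquad k\le L+1,
\]
with $\Gamma$-smooth maps $F_k$. Likewise, $x_j^{(k)}$ is a $\Gamma$-smooth function of $(w_{jj},A_j^{(k)})$, and $\Psi$ is one of $A_j^{(L+1)}$.

(i) Let $\mathcal Q=[-\ell^2,\ell^2]^6$. Define recursively
\[
\bar a^{(k)}=\E\big[F_k(w_{12},\bar A^{(k-1)})\,\mathbf 1\{w_{12}\in\mathcal Q\}\big],
\]
where $\bar A^{(k)}=(\bar a^{(1)},\dots,\bar a^{(k)})$. The truncated vectors inside this expectation have norm $\Gamma^{O(1)}$, and for fixed $i$ the $w_{ij}$ with $j\ne i$ are i.i.d. By \cite{pinelis}, a sum of at most $n$ independent centered Hilbert space vectors of norm at most $M$ exceeds $M\ell^2\sqrt n$ in norm with probability at most $2e^{-\ell^4/2}$.

Let $G$ be the event that the first two bounds in (i) hold and that none of these $n(L+1)$ deviations occurs. Gaussian tail bounds give $\mathbb P(G^c)\le e^{-\ell^2}$. On $G$, all states have norm $\Gamma^{O(1)}$, the term $j=i$ contributes $\Gamma^{O(1)}/n$, and $F_k$ is $\Gamma^{O(1)}$-Lipschitz on the relevant ball. The third bound follows by induction on $k$.

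(ii) Suppose the claim holds for $a^{(1)},\dots,a^{(k)}$, and let $z=A_j^{(k)}-\bar A^{(k)}$. Taking sums of subspaces and using (i), we obtain $\Delta=\Gamma^{O(1)}/\sqrt n\le1$ and deterministic subspaces $\{0\}=W_1\subseteq W_2\subseteq\cdots$ with
\[
\dim W_p\le\Gamma^{O(p)},\qquad\operatorname{dist}(z,W_p)\le\Delta^p\quad(p\le\ell).
\]
Let $\Pi_p$ be the projection onto $W_p$. Fix $s$ and write $z=z_1+\dots+z_s$, where $z_p=(\Pi_{p+1}-\Pi_p)z\in W_{p+1}$ for $p<s$, and $z_s=z-\Pi_sz$. Then $\|z_p\|\le\Delta^p$.

Let $F$ be any $\Gamma$-smooth map and $w\in\mathcal Q$. Taylor's theorem in the second argument gives
\[
F(w,\bar A^{(k)}+z)=\sum_{d<s}M_d(w)[z,\dots,z]+O(\Gamma^{O(s)}\Delta^s),
\]
where $M_d(w)$ is $d$-linear with norm $\Gamma^{O(s)}$. Expand the sum into at most $s^s\le\Gamma^s$ terms $M_d(w)[z_{p_1},\dots,z_{p_d}]$. The terms with $\sum_ip_i\ge s$ have total norm $\Gamma^{O(s)}\Delta^s$, and we discard them. In each remaining term, $z_{p_1}\otimes\dots\otimes z_{p_d}$ lies in a fixed space of dimension $\prod_i\dim W_{p_i+1}\le\Gamma^{O(s)}$.

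It remains to handle $w$. Cut $\mathcal Q$ into $\Gamma^{O(1)}$ cubes of diameter at most $\Gamma^{-\kappa'}$. On each cube, replace $M_d$ by its Taylor polynomial of degree $\lceil\ell^2\rceil$. The error is at most $\Gamma^{O(\ell^2)-\kappa'\ell^2}$, which is at most $e^{-\ell^2}\le n^{-s}$ for a large constant $\kappa'$. So $M_d(w)$ is within $n^{-s}$ of the span of $\Gamma^{O(1)}$ fixed multilinear maps.

Altogether, $F(w,A_j^{(k)})$ is within $(\Gamma^{O(1)}/\sqrt n)^s$ of a fixed subspace of dimension $\Gamma^{O(s)}$, with constants independent of $s$. Averaging does not increase the largest distance to a subspace. Taking $F=F_{k+1}$ proves the claim for $a^{(k+1)}$, and the induction starts at $k=0$, where $z=0$. The other choices of $F$ cover $x_j^{(k)}$ and $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Take $s=\lfloor\ell/(2\kappa\ln\Gamma)\rfloor$, so that $s\to\infty$ and $s=o(\ell)$. The subspaces in Lemma~\ref{lem:dim} then have dimension at most $\sqrt n$, and the distances are at most $\delta=n^{-s/3}$. In each subspace, fix a $\delta$-net of a ball of radius $\Gamma^{O(1)}$ that contains the projections of the states on $G$. A net point can be encoded in $O(\sqrt n\,\ell^2)$ bits.

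Run the GNN as a protocol. Node $i$ first publishes the net point nearest to $x_i^{(0)}$. In each later round, it evaluates \eqref{eq:gnn} using its own edge features and the published states, and publishes the nearest net point. Thus $|T|=O(n^{3/2}\ell^2)=o(n^2)$. Evaluate the readout on the last published states and round it to obtain $\hat\Psi(T)$.

On $G$, each step turns an error $\eta$ into an error of at most $\Gamma^{O(1)}\eta+2\delta$, so $\|\hat\Psi-\Psi\|\le\Gamma^{O(1)}\delta$. Choose $c$ so that $\|\theta\|\le n^{s/4}$. Then $f(T)=\langle\theta,\hat\Psi\rangle$ is within $o(1)$ of $\langle\theta,\Psi\rangle$ on $G$. Moreover, $|f|\le e^{o(\ell^2)}$ everywhere, so $\E[(y-f)^2\mathbf 1_{G^c}]=o(1)$. Theorem~\ref{thm:comm} gives
\[
\sqrt{\Err(\theta)}\ge\|(y-f)\mathbf 1_G\|_2-o(1)\ge\sqrt{\Err_\star}-o(1).
\]

For the training error, let $y_u$ and $T_u$ be the label and transcript of sample $u$, and put $\zeta_u=y_u-\E[y_u\mid T_u]$. Let $\Pi$ project $\mathbb R^m$ onto the span of $(\E[y_u\mid T_u])_u$ and of all vectors $(\langle\theta,\hat\Psi(T_u)\rangle)_u$. It is determined by the transcripts and has rank at most $\sqrt n+1$. With probability $1-o(1)$ all samples lie in $G$, and then, uniformly in $\theta$,
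\[
\sqrt{\hat\Err(\theta)}\ge\|\zeta-\Pi\zeta\|/\sqrt m-o(1).
\]
By Theorem~\ref{thm:comm} and Chebyshev's inequality, $\|\zeta\|^2/m\ge\Err_\star-o(1)$ with probability $1-o(1)$. Given the transcripts, the $\zeta_u$ are independent and centered, so
\[
\E\|\Pi\zeta\|^2=\E\sum_u\Pi_{uu}\zeta_u^2\le\sqrt{(\sqrt n+1)\,m\,\E\zeta_1^4}=o(m).
\]
Markov's inequality completes the proof.
\end{proof}

Without smoothness, the same simulation works under a width restriction. This covers, for instance, ReLU networks with MAX or SUM aggregation.

\begin{corollary}\label{cor:narrow}
Consider a fixed-depth message passing GNN with any aggregation and with node states of dimension $o(n/\ln n)$. Suppose that, when all $|h_{ij}|\le\ell^2$, the states and the output are bounded by $n^{O(1)}$, and the updates and the readout are $n^{O(1)}$-Lipschitz in the states. Then its test error is at least $\Err_\star-o(1)$.
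\end{corollary}
\begin{proof}
Publish each coordinate of each state, clipped and rounded to $O(\ln n)$ bits. This uses $o(n^2)$ bits and gives a polynomially bounded function of $T$ that is within $o(1)$ of the output when all $|h_{ij}|\le\ell^2$. Conclude as above.
\end{proof}

\textbf{Beyond the kernel regime}: If $\sigma$ is smooth and $\sigma(0)=0$, a finite layer $v\mapsto\sigma(\bm Wv+\bm b)$ with $\|\bm W\|,\|\bm b\|\le\Gamma$ is $\Gamma$-smooth at every width. Hence, however it is trained, a GNN \eqref{eq:gnn} with hidden weights of norm $n^{o(1)}$ and output weights of norm $n^{O(1)}$ has test error at least $\Err_\star-o(1)$.

\textbf{A quartic target suffices}: The proofs of Theorem~\ref{thm:main}(a) and (b) also apply to the label $C_2$, with $\Err_\star$ replaced by its full limiting variance $2$. The MLP reaches error $o(1)$ at time $n^9$, while the GNN does asymptotically no better than the zero predictor up to time $n^{cr}$.

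\textbf{Invariance is not the cause}: Average the MLP feature $\Psi$ over all node permutations. By Jensen's inequality, Theorem~\ref{thm:mlp} still holds with the same $\theta$. This invariant kernel therefore learns $y$ in polynomial flow time.

\subsection{Is the Lower Bound Tight?}
Random node identifiers are known to increase the expressive power of GNNs \cite{abboud}. We extract nearly orthogonal identifiers from the fading itself, using products of $O(r)$ fluctuations. Each factor costs a power of $n$, which matches Theorem~\ref{thm:norm}.

\begin{theorem}\label{thm:sine} (Matching construction)
For the sine GNN, there is $\theta$ with $\|\theta\|\le n^{O(1)}$ and $\Err(\theta)\le\Err_\star+o(1)$. For every $\epsilon>0$, there is also $\theta$ with $\|\theta\|\le n^{O(r)}$ and $\Err(\theta)\le\epsilon+o(1)$.
\end{theorem}

In this subsection $a_i^{(k)}$ and $x_i^{(k)}$ denote forward features only, so they have norm at most $1$. For $\sigma=\sin$,
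\[
\langle S(v),S(v')\rangle=e^{-1-(\|v\|^2+\|v'\|^2)/2}\sinh(1+\langle v,v'\rangle).
\]
Comparing power series, this kernel dominates $\frac14e^{-\|v-v'\|^2/2}$. Let $\mathcal G$ be the reproducing kernel Hilbert space of $e^{-\|v-v'\|^2/2}$. Every $F\in\mathcal G$ is then a linear functional of $S(v)$ of norm at most $2\|F\|_{\mathcal G}$. Expanding the Gaussian kernel around any point $\bar v$ gives
\begin{equation}\label{eq:fock}
\Big\|e^{-\|v-\bar v\|^2/2}\prod_{j=1}^d\langle\lambda_j,v-\bar v\rangle\Big\|_{\mathcal G}\le\sqrt{d!}\prod_{j=1}^d\|\lambda_j\|.
\end{equation}
Also, $\mathcal G$-norms multiply for functions of separate variables.

Say that scalars $(Z_i)$ are \emph{readable} from $(v_i)$ at \emph{cost} $\Lambda$ if $Z_i=\lambda_0+\langle\lambda,v_i\rangle$ for all $i$, with one deterministic pair $(\lambda_0,\lambda)$ of norm at most $\Lambda$. Vectors and complex numbers are read coordinatewise. Reading commutes with averaging. The next lemma shows that a sine layer can multiply readable quantities.

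\begin{lemma}\label{lem:mult}
Let $v_i$ be one of $a_i^{(1)}$, $x_i^{(1)}$, $(x_i^{(1)},a_i^{(2)})$ and $a^{(3)}$. There are scalars $\mu_i$, equal to $1+O(n^{-3/2})$ on $G$, with the following property. If $Z^1,\dots,Z^d$ are readable from $(v_i)$ at cost $\Lambda\ge n\ge d$, then $\mu_iZ_i^1\cdots Z_i^d=F(v_i)$ for a deterministic $F$ with $\|F\|_{\mathcal G}\le\Lambda^{O(d+1)}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dim} with $\Gamma=\ell$ and $s=2$, recalling that $x_i^{(1)}=S(a_i^{(1)})$. It provides a deterministic $\bar v$ and a projection $\Pi$ of rank $\ell^{O(1)}$ such that, on $G$, $\|v_i-\bar v\|\le\ell^{O(1)}/\sqrt n$ and $\|(I-\Pi)(v_i-\bar v)\|\le\ell^{O(1)}/n$. Hence
\[
\mu_i=e^{-\|v_i-\bar v\|^2/2}\big(1+\tfrac12\|\Pi(v_i-\bar v)\|^2\big)
\]
equals $1+O(\ell^{O(1)}n^{-2})$ on $G$. Expanded around $\bar v$, the product is a sum of $2^d\ell^{O(1)}$ functions of the form \eqref{eq:fock}, each of norm at most $\sqrt{(d+2)!}\,(3\Lambda)^d$.
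\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
Put $h'_{ij}=h_{ij}\exp(-\|e_{ij}\|^2/n^4)$, so that $\|\bH'-\bH\|\le n^{-2}$ on $G$. On $\mathbb R^4$, $\|F\|_{\mathcal G}^2$ is a constant multiple of $\int|\hat F(\omega)|^2e^{\|\omega\|^2/2}d\omega$. Thus $\operatorname{Re}h'_{ij}$, $\operatorname{Im}h'_{ij}$ and $|h'_{ij}|^2$ have $\mathcal G$-norm $n^{O(1)}$ as functions of $e_{ij}$. The predictors below use only forward features, so they are bounded by $n^{O(r)}=e^{o(\ell^2)}$. Events of probability $O(e^{-\ell^2})$ therefore contribute $o(1)$ to their error.

\emph{Step 1: the floor.} The sums $\sum_j|h'_{ij}|^2$ are readable from $a_i^{(1)}$ at cost $n^{O(1)}$. Pass them through $x_i^{(1)}$, $x_i^{(2)}$ and the readout, using Lemma~\ref{lem:mult} with $d=1$. This reads $C_1+n+O(n^{-1/2})$ on $G$ at cost $n^{O(1)}$. By Lemma~\ref{lem:cycle}, $\|y-qC_1\|_2^2\to\Err_\star$, which proves the first claim.

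\emph{Step 2: short identifiers.} Let $K=\lceil\ell^3\rceil$. Under a Gaussian measure on $\mathbb R$, the eigenvalues of the Gaussian kernel form a geometric sequence \cite[Sec.~4.3.1]{rasmussen}. On $\mathbb R^4$, take the products of eigenfunctions with indices from $0$ to $\lceil K^{1/4}\rceil$. They span a space of dimension greater than $K$, on which the $\mathcal G$-norm is at most $e^{O(\ell^{3/4})}=n^{o(1)}$ times the $L^2$ norm. So there is $\psi:\mathbb R^4\to\mathbb R^K$ with $\E\psi(e_{12})=0$ and identity covariance, whose coordinates have $\mathcal G$-norm $n^{o(1)}$, and hence supremum $n^{o(1)}$. The vectors
\[
z_i=(nK)^{-1/2}\sum_j\psi(e_{ij})
\]
are readable from $a_i^{(1)}$ at cost $n$.

We use Talagrand's inequality in the form of \cite{klein}. Let $N$ be the norm of a sum of independent centered vectors of norm at most $M$. Let $\Sigma$ be the covariance of the sum and $\nu=\|\Sigma\|+2M\,\E N$. Then $\Var N\le\nu$ and
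\[
\mathbb P(|N-\E N|\ge x)\le2\exp\big(-x^2/(2\nu+3Mx)\big).
\]
Apply this to $\sqrt Kz_i$ and to $\sqrt K(z_i+z_j)$, $i\ne j$, after dropping the terms with $e_{ii},e_{jj},e_{ij},e_{ji}$, which leaves i.i.d.\ summands. Here $M=n^{-1/2+o(1)}$ and $\nu\le3$, and we take $x=4\ell$. With probability at least $1-e^{-\ell^2}$, all $\|z_i\|$ equal $1+O(\ell/\sqrt K)$ and all $\|z_i+z_j\|$ equal $\sqrt2+O(\ell/\sqrt K)$. Consequently,
\begin{equation}\label{eq:z}
\big|\langle z_i,z_j\rangle-\mathbf 1\{i=j\}\big|\le\eta=O(\ell^{-1/2})\quad\text{for all }i,j.
\end{equation}
From now on we work on the intersection of this event with $G$.

\emph{Step 3: orthonormal identifiers.} Let $J=\lceil10r\rceil$, and let $Q$ be the Taylor polynomial of $(1+x)^{-J/2}$ of degree $J$. The $d$-th Taylor coefficient is at most $2^{J+d}$ in absolute value, so the error is at most $(4\eta)^J$ for $|x|\le\eta$. Define
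\[
u_i=Q(\|z_i\|^2-1)\,z_i^{\otimes J}\in\mathbb R^{K^J},\qquad K^J=n^{O(1)}.
\]
By \eqref{eq:z}, $|\langle u_i,u_j\rangle-\mathbf 1\{i=j\}|\le(O(\eta))^J\le n^{-5+o(1)}$. The matrix $\bm U$ with rows $u_i$ thus satisfies $\|\bm U\bm U^\top-\bm I\|\le n^{-3}$.

Each coordinate of $u_i$ is a polynomial of degree at most $3J$ in $z_i$, whose coefficients have absolute sum $n^{O(1)}$. By Lemma~\ref{lem:mult}, $\mu_iu_i$ is readable from $x_i^{(1)}$ at cost $n^{O(r)}$. All later steps use polynomials of bounded degree, so the cost remains $n^{O(r)}$.

\emph{Step 4: recovering the spectrum.} Apply Lemma~\ref{lem:mult} to the message layer of the second round and then to its update layer. Up to the scalar factors $\mu$, we read $h'_{ij}u_j$ from the message, $\sum_jh'_{ij}u_j$ from $a_i^{(2)}$, and $u_i\sum_jh'_{ij}u_j^\top$ from $x_i^{(2)}$. Therefore
\[
\tilde\bH=\bm U^\top\bm D_1\bH'\bm D_2\bm U
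\]
is readable from $a^{(3)}$, where $\bm D_1,\bm D_2$ are diagonal with entries $1+O(n^{-3/2})$. Its nonzero singular values are those of
\[
(\bm U\bm U^\top)^{1/2}\bm D_1\bH'\bm D_2(\bm U\bm U^\top)^{1/2},
\]
and this matrix is within $O(1/n)$ of $\bH$ in operator norm. Put $\bm W=\bH\bH^\herm/n$. For any fixed polynomial $\varphi$ with $\varphi(0)=0$, a last application of Lemma~\ref{lem:mult} reads from $\Psi$ the quantity
\[
\mu\,\trace\varphi(\tilde\bH\tilde\bH^\herm/n)=\trace\varphi(\bm W)+O(n^{-1/2}).
\]

Choose $\varphi$ so that $f(x)=\ln(1+\rho x)-\varphi(x)$ satisfies $f'(x)^2\le\epsilon/2$ on $[0,9]$. The Gaussian Poincar\'e inequality gives
\[
\Var\trace f(\bm W)\le\frac2n\E\trace\big(\bm Wf'(\bm W)^2\big)\le\epsilon+o(1),
\]
because $\E\trace\bm W=n$ and $\mathbb P(\|\bm W\|>9)\le e^{-\Omega(n)}$. Subtracting $\E\trace\varphi(\bm W)=O(n)$ through the output bias completes the proof.
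\end{proof}

\section{Conclusions}
Permutation invariance of a target does not guarantee that message passing speeds up training. For the Rayleigh MIMO mutual information in the NTK regime with smooth activations, a two-layer MLP needs polynomial time. The best fixed-depth GNN with mean aggregation needs time $n^{\Theta(\log n/\log\log n)}$ to reach a fixed error below $\Err_\star$. The matching upper bound was proved for the sine activation only. For ReLU activations and for MAX or SUM aggregation, our lower bound requires the assumptions of Corollary~\ref{cor:narrow}, and their training time at infinite width remains open.

\end{document}
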